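# Transaction Costs as a Time Change, with Application to Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

In online portfolio selection, a trader must earn nearly as much as the best rule in a benchmark class on every sequence of prices. When trading is free, the minimax regret is understood exactly, because the problem is equivalent to prediction with logarithmic loss. No such theory has been available under proportional transaction costs. Even for constant rebalanced portfolios, the best known bound, due to Blum and Kalai, is twice the frictionless value.

We determine the minimax regret under costs for **every** benchmark class, up to a rescaling of time. If each conversion retains at least a fraction $q$ of its value, then the minimax regret over $T$ rounds lies between the frictionless values for $qT$ and $T/q$ rounds, up to an additive $\log 2$. The factor $1/q$ is optimal. In particular, the minimax regret is $\frac{n-1}{2}\log T+O(1)$ for constant rebalanced portfolios on $n$ assets and $\Theta(T^{1/3})$ for Lipschitz rules on two assets. Mixtures whose components pay their own commissions provably miss both rates.

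## 1 Introduction

Online portfolio selection [1] is a basic model of sequential decision-making without statistical assumptions. In each round, a trader sees some side information, divides her wealth among $n$ assets, and observes their returns. Her regret is the logarithm of the factor by which the best rule in a benchmark class outperforms her. Cover and Ordentlich [2, 3] showed that the hardest markets are horse races, in which a single asset survives each round. This identifies the problem with sequential probability assignment. For constant rebalanced portfolios (CRPs), it gives the minimax regret $\frac{n-1}{2}\log T+O(1)$.

That argument requires trading to be free. With commissions, the wealth of a rule is no longer multilinear in its portfolios. It has kinks wherever a trade changes direction, so a small error in a portfolio has a first-order cost. One might therefore expect commissions to make learning harder. This leads to the question we study: *what is the minimax regret of portfolio selection when both the trader and the benchmark pay for their trades?*

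We answer it for arbitrary benchmark classes and arbitrary proportional costs. Costs do no more than change the speed of the clock by a bounded factor. Table 1 lists some consequences.

| Benchmark | Earlier guarantee, or limit of the earlier method | Minimax regret with costs |
|---|---|---|
| CRPs | $(n-1)\log T+O(1)$ [4] | $\frac{n-1}{2}\log T+O(1)$ |
| Lipschitz rules, two assets | $\Omega(\sqrt T)$ for mixtures (Theorem 2) | $\Theta(T^{1/3})$ |
| Bounded no-trade intervals, two assets | matching growth rate [6] | $\log T+O(1)$ |

*Table 1: Regret as $T\to\infty$, with the benchmark and the costs fixed.*

**Related Work.** The effect of transaction costs was raised as a question in [1, 2]. The closest earlier result is that of Blum and Kalai [4]. They spread the initial wealth uniformly over all CRPs and prove regret $(n-1)\log T+O(1)$. They note that offsetting trades can be netted, but their analysis charges each CRP separately. To our knowledge, the constant $n-1$ has not been improved for general markets.

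Iyengar and Cover [5] extend the frictionless theory to horse races with costs. The horse-race calculation in our Lemma 2 is essentially theirs. Iyengar [6] matches the growth rate of every no-trade interval policy on two assets. Other works treat particular benchmarks, such as switching portfolios [7], semiconstant rebalancing [8] and ensembles [9].

Without costs, the minimax regret of a general class is given by a Shtarkov sum [10, 11] and can be bounded by chaining [12]. Our theorem transfers such results to markets with costs. A separate line of work concerns running time [13, 14], which we do not address.

We borrow three tools. Shadow prices come from arbitrage theory and stochastic control [15, 16, 17]. Choosing a forecast as a fixed point is familiar from deterministic calibration and defensive forecasting [18, 19]. Rejection sampling is due to von Neumann [20].

**Contributions.** We give a black-box reduction, SP-RS (Algorithm 1), that turns any frictionless strategy into a strategy for a market with costs. Together with a reduction in the opposite direction, it bounds the minimax regret of every class from both sides (Theorem 1). We show that its time change is optimal (Proposition 1). We then derive the rates in Table 1, and prove that no choice of prior lets separately charged mixtures attain the first two (Theorem 2).

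## 2 Problem Statement

There are $n\ge2$ assets. We write $\Delta$ for the probability simplex in $\mathbb R^n$, $e_i$ for the basis vectors, $\mathbf 1$ for the all-ones vector, and $\circ$ for the entrywise product. Logarithms are natural.

Converting one dollar of asset $i$ yields $e^{-d(i,j)}$ dollars of asset $j$. The known cost $d$ is finite and nonnegative, has $d(i,i)=0$, and obeys the triangle inequality. It need not be symmetric. Put
$$\psi=\max_{i,j}d(i,j),\qquad q=e^{-\psi}.$$
The market is *frictionless* if $d=0$. It has a *uniform commission*, as in [4], if $d(i,j)=\psi>0$ for all $i\ne j$. Asset-specific spreads and currency exchange are also special cases.

Holdings $h\in\mathbb R^n_+$, measured in dollars, are *affordable* from $g\in\mathbb R^n_+$ if there are transfers $m_{ij}\ge0$ with
$$h_j\le g_j+\sum_i e^{-d(i,j)}m_{ij}-\sum_k m_{jk}\qquad\text{for all }j. \tag{1}$$

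Each round $t=1,\dots,T$ has three steps.

1. The market reveals a context $z_t$ from a set $\mathcal Z$.
2. The trader chooses holdings $h_t$. We require $h_1\in\Delta$, and that $h_t$ be affordable from $g_{t-1}$ for $t\ge2$.
3. The market reveals price relatives $x_t\in\mathbb R^n_+\setminus\{0\}$, and the holdings become $g_t=h_t\circ x_t$.

The final wealth is $W_T=\langle\mathbf 1,g_T\rangle$. Contexts and prices are arbitrary.

A *rule* is a map $\pi:\mathcal Z\to\Delta$. It starts from $\pi(z_1)$ and in each later round holds the largest affordable multiple of $\pi(z_t)$. Its final wealth is $W_T^\pi$. Given a nonempty class $\Pi$ of rules, a strategy has *regret at most $R$* if
$$W_T\ge e^{-R}\,W_T^\pi\qquad\text{for all }\pi\in\Pi\text{ and all contexts and prices}. \tag{2}$$
The *minimax regret* $V_T^d(\Pi)$ is the infimum of such $R$ over deterministic strategies. We write $V_T^0(\Pi)$ for its frictionless value and set $V_0^0=0$. Randomization does not help, because the mean holdings of a randomized strategy are affordable and the logarithm is concave.

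### 2.1 Shadow Price Model

Affordability has a standard dual description [15, 16]. Define the set of *shadow prices*
$$\Lambda=\{\lambda\in[q,1]^n:\ \lambda_j\le e^{d(i,j)}\lambda_i\text{ for all }i,j\}.$$
It is compact and convex, and it contains $\mathbf 1$. For a uniform commission it equals $[q,1]^n$.

**Lemma 1.** *Holdings $h$ are affordable from $g$ if and only if $\langle\lambda,h\rangle\le\langle\lambda,g\rangle$ for all $\lambda\in\Lambda$.*

*Proof.* Condition (1) says that $h-g$ lies in the cone generated by the vectors $-e_j$ and $e^{-d(i,j)}e_j-e_i$. This cone is closed, so it equals its bipolar. Its polar consists of the $\lambda\ge0$ with $\lambda_j\le e^{d(i,j)}\lambda_i$ for all $i,j$. Any nonzero such $\lambda$, scaled to have largest entry 1, lies in $\Lambda$. ∎

**Tilted Portfolios.** For nonzero $b\in\mathbb R_+^n$ and a positive vector $\lambda$, let
$$b^{[\lambda]}=\frac{\lambda\circ b}{\langle\lambda,b\rangle}\in\Delta .$$
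These are the proportions of $b$ when the assets are valued at $\lambda$.

### 2.2 Relation to Sequential Probability Assignment

A *forecaster* is a family of numbers $P(y_{1:t}\mid z_{1:t})\ge0$, indexed by outcomes $y_s\in[n]$ and by contexts, such that $P(\emptyset)=1$ and
$$\sum_{y_t}P(y_{1:t}\mid z_{1:t})=P(y_{1:t-1}\mid z_{1:t-1}). \tag{3}$$
A *horse race* is a market with $x_t=e_{y_t}$. The proportions that a frictionless strategy holds in horse races are the one-step probabilities of a forecaster, which we call its forecaster.

Under costs, the relevant quantity is the *tilted likelihood*
$$L_\pi(y\mid z,\lambda)=\prod_t\pi(z_t)^{[\lambda_t]}_{y_t}.$$
We write $L_\pi(y\mid z,\mathbf 1)$ when every $\lambda_t$ equals $\mathbf 1$. Frictionless regret is regret against these untilted likelihoods. With costs we must compete with tilted ones, and the tilts will depend on our own trades.

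## 3 The SP-RS Algorithm

SP-RS stands for *shadow prices with rejection sampling*. It starts from the forecaster $P$ of a frictionless strategy for $N\ge T$ rounds. We extend $P$ beyond $N$ steps by uniform predictions.

The first step builds a forecaster $Q$ for tilted rules. Given $z_{1:t}$ and $\lambda_{1:t}\in\Lambda^t$, consider the following experiment with rounds $\tau=1,\dots,t$. Round $\tau$ repeats a *trial* until one is accepted:

- show the context $z_\tau$ to $P$ and draw a proposal $v\in[n]$ from its prediction;
- append $(z_\tau,v)$ to the history of $P$;
- accept with probability $\lambda_{\tau,v}$.

Rejected proposals remain in the history. Let $Q(y_{1:t}\mid z_{1:t},\lambda_{1:t})$ be the probability that the accepted symbols are $y_1,\dots,y_t$. The trader uses only these probabilities, so her strategy is deterministic.

The second step converts $Q$ into holdings. With $\lambda_{1:t-1}$ already fixed, define the *demand* at a candidate price $\lambda_t$ by
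$$H_t(\lambda_t)_j=\frac1{\lambda_{t,j}}\sum_{y_{1:t}:\,y_t=j}Q(y_{1:t}\mid z_{1:t},\lambda_{1:t})\prod_{s<t}\frac{\lambda_{s+1,y_s}\,x_{s,y_s}}{\lambda_{s,y_s}}. \tag{4}$$
This is the strategy that [2, 3] associate with $Q$, run in a fictitious frictionless market whose prices are multiplied by the shadow prices. We choose $\lambda_t$ so that the demand is affordable in the real market.

> **Algorithm 1: SP-RS**
>
> **Require:** the cost $d$ and the forecaster $P$ of a frictionless strategy.
>
> **For** $t=1,\dots,T$:
>
> 1. Observe $z_t$ and form the demand $H_t$ in (4).
> 2. If $t=1$, set $\lambda_1=\mathbf 1$. Otherwise let $\lambda_t$ be a fixed point of
> $$\lambda\mapsto\operatorname{Proj}_\Lambda\big(\lambda+H_t(\lambda)-g_{t-1}\big), \tag{5}$$
> where $\operatorname{Proj}_\Lambda$ is the Euclidean projection.
> 3. Trade to $h_t=H_t(\lambda_t)$, observe $x_t$, and set $g_t=h_t\circ x_t$.

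### 3.1 Theoretical Guarantees

For integers $N\ge T\ge1$, let
$$\kappa(N,T)=-\log\Pr[\operatorname{Bin}(N,q)\ge T].$$

**Theorem 1.** *Let $\Pi$ be any class of rules and $d$ any cost. If a frictionless strategy has regret at most $R$ over $N$ rounds, then SP-RS is well defined and has regret at most $R+\kappa(N,T)$ over $T$ rounds under $d$. The minimax regrets satisfy*
$$V_T^d(\Pi)\le V_N^0(\Pi)+\kappa(N,T),\qquad V_T^0(\Pi)\le V_N^d(\Pi)+\kappa(N,T). \tag{6}$$
*In particular, for every $T\ge1$,*
$$\boxed{\;V^0_{\lfloor qT\rfloor}(\Pi)-\log2\ \le\ V_T^d(\Pi)\ \le\ V^0_{\lceil T/q\rceil}(\Pi)+\log2.\;} \tag{7}$$

The theorem needs no convexity, smoothness or entropy condition, and its constants do not depend on $n$. Two consequences are worth recording.

i) *Costs never change the order of the regret.* The sequence $V_T^0$ is nondecreasing, by padding with $x_t=\mathbf 1$, and subadditive, by restarting. With $k=\lceil1/q\rceil$, (7) therefore gives, for $T\ge k$,
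$$\tfrac1{2k}V_T^0-\log2\le V_T^d\le kV_T^0+\log2. \tag{8}$$
Thus a class admits sublinear regret with costs exactly when it does without them.

ii) *Rule-dependent guarantees are preserved.* The proof treats each $\pi$ separately, so a frictionless bound $R(\pi)$ becomes $R(\pi)+\kappa(N,T)$.

Costs can increase the regret by the full amount that (7) allows.

**Proposition 1.** *Let $n=2$ with a uniform commission. For every $0<\alpha<1/q$ there is a class $\Pi$ with $V_T^d(\Pi)-V^0_{\lceil\alpha T\rceil}(\Pi)=\Omega(T)$.*

Theorem 1 is proved in Appendix A and Proposition 1 in Appendix B. The main steps are as follows. Every rule earns at least as much in the fictitious market as in the real one. The fixed point (5) lets the trader earn her fictitious wealth in reality. It therefore suffices to predict as well as the tilted rules. One draw from a tilted distribution takes at most $1/q$ untilted trials on average, which produces the time change. For the converse, horse races with costs form a tilted prediction game, and rejection sampling removes the tilt.

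## 4 Applications

We now apply Theorem 1 to specific benchmarks. Asymptotic notation refers to $T\to\infty$ with the class and $d$ fixed. The proofs are in Appendices C and D.

**Constant rebalanced portfolios.** Let $\Pi_m$ be the class of all maps from $[m]$ to $\Delta$. Thus $\Pi_1$ is the class of CRPs, and $\Pi_m$ is the side-information benchmark of [2].

**Corollary 1.** *For every cost $d$,*
$$\left|V_T^d(\Pi_1)-\frac{n-1}2\log\frac T{2\pi}-\log\frac{\Gamma(1/2)^n}{\Gamma(n/2)}\right|\le\frac{n-1}2\,\psi+o(1).$$
*More generally, $V_T^d(\Pi_m)=\frac{m(n-1)}2\log T+O(1)$, and for all $T$,*
$$V_T^d(\Pi_m)\le\tfrac{m(n-1)}2\log(T/q+2)+(m+1)\log2 .$$

The guaranteed fraction of the best CRP's wealth thus improves from order $T^{-(n-1)}$ in [4] to the optimal order $T^{-(n-1)/2}$.

**Nonparametric rules.** Let $n=2$ and $\sigma(v)=1/(1+e^{-v})$. A portfolio with *log-odds* $v$ puts weight $\sigma(v)$ on the first asset. We consider two classes.

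- $\Pi_{\rm Lip}$ has $\mathcal Z=[0,1]$. Its rules have log-odds $f(z)$, where $f:[0,1]\to[-1,1]$ is 1-Lipschitz.
- $\Pi_{\rm lin}$ has the unit ball of $\ell_2$ as its context set. Its rules put weight $\frac12+\frac14\langle w,z\rangle$ on the first asset, where $\|w\|\le1$.

**Corollary 2.** *For every cost $d$, $V_T^d(\Pi_{\rm Lip})=\Theta(T^{1/3})$ and $V_T^d(\Pi_{\rm lin})=\Theta(\sqrt T)$.*

**Separately charged mixtures.** Such a mixture splits its wealth according to a prior $\nu$ on $\Pi$ and lets each rule pay its own costs. Its wealth is $\int W_T^\pi\,\nu(\mathrm d\pi)$, which is the quantity bounded in [4]. Without costs, the Dirichlet$(\frac12,\dots,\frac12)$ prior attains the leading term of Corollary 1 [2]. With costs and at least three assets, no prior does.

**Theorem 2.** *Fix a uniform commission. For every prior, even one that depends on $T$, the separately charged mixture has worst-case regret*

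*(a) at least $(n-1)\log T-O(1)$ against $\Pi_1$, if $n\ge3$;*

*(b) $\Omega(\sqrt T)$ against $\Pi_{\rm Lip}$.*

### 4.1 No-Trade Intervals

A trader who pays commissions will often let her proportions drift within a band. Let $n=2$ and fix $B>0$. For $-B\le l\le u\le B$, the *interval policy* has post-trade log-odds
$$\theta_1=\operatorname{clip}_{[l,u]}(0),\qquad\theta_{t+1}=\operatorname{clip}_{[l,u]}\big(\theta_t+\log(x_{t,1}/x_{t,2})\big).$$
These are the policies studied in [6], with endpoints bounded away from the vertices of the simplex. In this game the market chooses only prices.

**Theorem 3.** *For every cost $d$ and every $B>0$, the minimax regret against interval policies is $\log T+O(1)$.*

## 5 Conclusions

We have shown that proportional transaction costs affect the minimax regret of portfolio selection only through a bounded change of time and an additive constant. The statement holds for every benchmark class, and it closes the factor-two gap for constant rebalanced portfolios.

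Our results concern regret and not computation: SP-RS sums over exponentially many sequences and solves a fixed-point problem in each round. Two quantitative questions also remain. We have not shown that the factor $q$ on the left of (7) is optimal, and Corollary 1 locates the constant term for CRPs only to within $(n-1)\psi/2$.

---

# Supplementary Material

## A Proof of Theorem 1

We pass from strategies to forecasters (A.1), change the tilt (A.2), and pass back to strategies (A.3).

### A.1 Wealth in Terms of Tilted Likelihoods

For an outcome sequence $y$, define the tilts $\mu(y)$ by
$$\mu_1=\mathbf 1,\qquad\mu_{t,j}=q\,e^{d(y_{t-1},j)}\quad(t\ge2).$$
By the triangle inequality, every $\mu_t$ lies in $\Lambda$.

**Lemma 2.** *For every strategy over $N$ rounds there is a forecaster $P$ such that, in every horse race and for every rule $\pi$,*
$$W_N\le K(y)\,P(y\mid z),\qquad W_N^\pi=K(y)\,L_\pi(y\mid z,\mu(y)),$$
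*where $K(y)=q^{N-1}/\prod_t\mu_{t,y_t}$. In particular, regret at most $R$ implies $P(y\mid z)\ge e^{-R}L_\pi(y\mid z,\mu(y))$ for all $\pi\in\Pi$.*

*Proof.* In a horse race, $g_{t-1}=W_{t-1}e_{y_{t-1}}$. Holdings $h$ are affordable from this vector exactly when
$$\langle\mu_t,h\rangle\le qW_{t-1}.$$
Necessity follows from Lemma 1. For sufficiency, convert $e^{d(y_{t-1},j)}h_j$ dollars into each asset $j\neq y_{t-1}$.

Let $P$ predict $P_t=h_t^{[\mu_t]}$ in round $t$, or the uniform distribution if $h_t=0$. Then $W_1=P_{1,y_1}$, and for $t\ge2$,
$$W_t=h_{t,y_t}=P_{t,y_t}\frac{\langle\mu_t,h_t\rangle}{\mu_{t,y_t}}\le P_{t,y_t}\frac{qW_{t-1}}{\mu_{t,y_t}}.$$
A rule holds the largest affordable multiple of $\pi(z_t)$. It therefore satisfies the same relation with equality and with $P_t=\pi(z_t)^{[\mu_t]}$. Multiplying over $t$ proves both claims. ∎

Suppose each context is a function of the earlier outcomes. Then $P$ sums to one over $y$, so a strategy with regret at most $R$ on these horse races satisfies
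$$e^R\ge\sum_y\sup_{\pi\in\Pi}L_\pi(y\mid z,\mu(y)). \tag{9}$$

### A.2 Changing the Tilt

**Lemma 3.** *Let $p=\Pr[\operatorname{Bin}(N,q)\ge T]$ and let $P$ be a forecaster. In both parts below, the hypothesis is for all $\pi\in\Pi$ and all sequences of length $N$, and the conclusion is for all $\pi\in\Pi$ and all sequences of length $T$.*

*(a) Suppose $P(y\mid z)\ge e^{-R}L_\pi(y\mid z,\mathbf 1)$. Then $Q$ from Section 3 is a forecaster with contexts in $\mathcal Z\times\Lambda$, is continuous in the shadow prices, and satisfies*
$$Q(y\mid z,\lambda)\ge p\,e^{-R}L_\pi(y\mid z,\lambda).$$

*(b) Suppose $P(y\mid z)\ge e^{-R}L_\pi(y\mid z,\mu(y))$. Then some forecaster $Q$ satisfies*
$$Q(y\mid z)\ge p\,e^{-R}L_\pi(y\mid z,\mathbf 1).$$

*Proof.* Each hypothesis also holds for sequences shorter than $N$. To see this, append fixed contexts and sum over the appended outcomes.

*The experiment.* We treat both parts together. Number the trials $s=1,2,\dots$, and let $t(s)$ be one plus the number of acceptances before trial $s$. Trial $s$ shows $P$ the context $\zeta_s=z_{t(s)}$, draws a proposal $v_s$, and accepts it with probability $a_{s,v_s}$. The acceptance vector $a_s$ and a base tilt $\beta_s$ are as follows.

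- In (a), $\beta_s=\mathbf 1$ and $a_s=\lambda_{t(s)}$.
- In (b), $\beta_s=\mu_s(v)$ is computed from the preceding proposal, and $a_{s,j}=q/\beta_{s,j}$. Here we put $\lambda_t=\mathbf 1$ for all $t$.

In both cases $a_s$ and $\beta_s$ are determined before trial $s$, and
$$a_s\in[q,1]^n,\qquad a_s\circ\beta_s\text{ is a positive multiple of }\lambda_{t(s)}. \tag{10}$$

Let $Q$ be the law of the accepted symbols. Every round ends almost surely, and the first $t$ rounds depend only on $z_{1:t}$ and $\lambda_{1:t}$. Hence $Q$ satisfies (3).

In (a), the contribution to $Q(y_{1:t}\mid z_{1:t},\lambda_{1:t})$ from runs with at most $\ell$ trials is a polynomial in $\lambda_{1:t}$. The remainder is at most $\Pr[\operatorname{Bin}(\ell,q)<t]$, which tends to zero uniformly in $\lambda_{1:t}$. So $Q$ is continuous.

*Comparison with a rule.* Fix $\pi$ and $y_{1:T}$. A *transcript* lists the proposals and decisions up to the $T$-th acceptance. Let $\mathcal S$ be the set of transcripts with at most $N$ trials whose accepted symbols are $y_{1:T}$. A transcript with $\ell$ trials has probability
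$$P(v_{1:\ell}\mid\zeta_{1:\ell})\prod_{s\text{ accepted}}a_{s,v_s}\prod_{s\text{ rejected}}(1-a_{s,v_s}).$$
Put $r_s=\pi(\zeta_s)^{[\beta_s]}$. Applying the hypothesis to each transcript in $\mathcal S$ gives
$$Q(y_{1:T})\ge e^{-R}\sum_{\mathcal S}\ \prod_{s\text{ accepted}}r_{s,v_s}a_{s,v_s}\prod_{s\text{ rejected}}r_{s,v_s}(1-a_{s,v_s}).$$

Let $A_s=\langle a_s,r_s\rangle$, so that $A_s\ge q$. By (10), the accepted trial of round $t$ contributes
$$r_{s,y_t}a_{s,y_t}=A_s\,\pi(z_t)^{[\lambda_t]}_{y_t}.$$
The last factor does not depend on the transcript. Therefore
$$Q(y_{1:T})\ge e^{-R}L_\pi(y\mid z,\lambda)\sum_{\mathcal S}\ \prod_{s\text{ accepted}}A_s\prod_{s\text{ rejected}}r_{s,v_s}(1-a_{s,v_s}). \tag{11}$$

*The remaining sum.* Consider an auxiliary process whose trial $s$ does one of the following:

- with probability $A_s$, it accepts and records $v_s=y_{t(s)}$;
- for each $j\in[n]$, with probability $r_{s,j}(1-a_{s,j})$, it rejects and records $v_s=j$.

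These probabilities sum to one. The sum in (11) is the probability that this process reaches $T$ acceptances within $N$ trials. Generate its decisions from independent uniform variables $U_s$, accepting when $U_s\le A_s$. Since $A_s\ge q$, the process finishes in time whenever at least $T$ of $U_1,\dots,U_N$ are at most $q$. The sum is thus at least $p$. ∎

### A.3 Clearing the Market

**Lemma 4.** *Let $Q$ be a forecaster with contexts in $\mathcal Z\times\Lambda$ that is continuous in the shadow prices. Suppose $Q(y\mid z,\lambda)\ge e^{-R}L_\pi(y\mid z,\lambda)$ for all $\pi\in\Pi$ and all sequences of length $T$. Then (4) and (5) define a strategy with affordable trades and regret at most $R$.*

*Proof.* Since $\lambda_1=\mathbf 1$, we have $h_1=Q(\cdot\mid z_1,\mathbf 1)\in\Delta$. Let $t\ge2$. For every candidate $\lambda_t\in\Lambda$, equations (3) and (4) give
$$\langle\lambda_t,H_t(\lambda_t)\rangle=\sum_{y_{1:t-1}}Q(y_{1:t-1}\mid z_{1:t-1},\lambda_{1:t-1})\prod_{s<t}\frac{\lambda_{s+1,y_s}x_{s,y_s}}{\lambda_{s,y_s}}=\langle\lambda_t,g_{t-1}\rangle. \tag{12}$$
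The second equality follows by grouping terms according to $y_{t-1}$ and using (4) for round $t-1$.

The map (5) is continuous from $\Lambda$ to itself, so Brouwer's theorem provides a fixed point $\lambda_t$. The optimality condition for the projection gives
$$\langle\lambda-\lambda_t,\,h_t-g_{t-1}\rangle\le0\qquad\text{for all }\lambda\in\Lambda .$$
By (12), this reads $\langle\lambda,h_t\rangle\le\langle\lambda,g_{t-1}\rangle$. So $h_t$ is affordable by Lemma 1.

Put $\lambda_{T+1}=\mathbf 1$. From (4) and the hypothesis,
$$W_T=\sum_yQ(y\mid z,\lambda)\prod_{t=1}^T\frac{\lambda_{t+1,y_t}x_{t,y_t}}{\lambda_{t,y_t}}\ \ge\ e^{-R}\prod_{t=1}^T\frac{\langle\lambda_{t+1},\pi(z_t)\circ x_t\rangle}{\langle\lambda_t,\pi(z_t)\rangle}. \tag{13}$$
Here $\lambda$ is the realized sequence of shadow prices. It does not depend on the summation index $y$, so the sum factorizes once $Q$ is replaced by $L_\pi$.

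Let $h_t^\pi$ and $g_t^\pi$ be the holdings of the rule. Since $h_t^\pi$ is a multiple of $\pi(z_t)$,
$$\langle\lambda_{t+1},g_t^\pi\rangle=\langle\lambda_t,h_t^\pi\rangle\,\frac{\langle\lambda_{t+1},\pi(z_t)\circ x_t\rangle}{\langle\lambda_t,\pi(z_t)\rangle}.$$
We have $\langle\lambda_1,h_1^\pi\rangle=1$, and Lemma 1 gives $\langle\lambda_t,h_t^\pi\rangle\le\langle\lambda_t,g_{t-1}^\pi\rangle$ for $t\ge2$. By induction, the last product in (13) is at least $W_T^\pi$. ∎

### A.4 Bounding the Regret

When $d=0$, we have $\Lambda=\{\mathbf 1\}$ and $\mu_t=\mathbf 1$. Lemmas 2 and 4 then reduce to the classical equivalence between trading and forecasting [2, 3].

Take a frictionless strategy with regret $R$ over $N$ rounds. Apply Lemma 2 with cost $0$, then Lemma 3(a), then Lemma 4 with cost $d$. The resulting strategy is SP-RS, and its regret is at most $R+\kappa(N,T)$. This proves the first claim and the first inequality in (6).

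Now take a strategy with regret $R$ over $N$ rounds under $d$. Apply Lemma 2 with cost $d$, then Lemma 3(b), then Lemma 4 with cost $0$. This proves the second inequality in (6).

A median of $\operatorname{Bin}(N,q)$ lies between $\lfloor Nq\rfloor$ and $\lceil Nq\rceil$ [21]. Hence $\kappa(N,T)\le\log2$ whenever $Nq\ge T$. The upper bound in (7) follows with $N=\lceil T/q\rceil$. The lower bound follows from the second inequality in (6), with the pair $(T,\lfloor qT\rfloor)$ in place of $(N,T)$. If $\lfloor qT\rfloor=0$, it holds because (9) gives $V_T^d\ge0$. ∎

## B Proof of Proposition 1

Let $\mathcal Z=\mathbb N$ and $\varepsilon\in(0,1)$. Let $\Pi$ contain all maps into $\{(1,0),(1-\varepsilon,\varepsilon)\}$. The vector $(1,\varepsilon)$ dominates both portfolios entrywise. Holding $(1,\varepsilon)/(1+\varepsilon)$ therefore shows that $V_N^0\le N\varepsilon$.

Under costs, apply (9) with $z_t=t$. The supremum can be taken separately in each round. Outcome 1 contributes a factor of 1. Outcome 2, when it follows outcome 1, contributes
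$$\varepsilon'=\frac{\varepsilon}{q(1-\varepsilon)+\varepsilon}.$$
Let $S_T$ be the contribution of the sequences formed from the blocks "1" and "12". Then $S_0=S_1=1$ and $S_T=S_{T-1}+\varepsilon'S_{T-2}$. Hence $S_T\ge\rho^{T-1}$, where $\rho>1$ solves $\rho^2=\rho+\varepsilon'$.

Thus $V_T^d\ge(T-1)\log\rho$. Since $(\log\rho)/\varepsilon\to1/q$ as $\varepsilon\to0$, we can choose $\varepsilon$ with $\log\rho>\alpha\varepsilon$. ∎

## C Proofs of Corollaries 1 and 2 and Theorem 3

### C.1 Frictionless Bounds

We use three published facts about forecasting. By Appendix A.4, they apply to $V_T^0$.

**Shtarkov formula** [10, 11]. For every class,
$$V_T^0(\Pi)=\sup_{z}\ \log\sum_{y\in[n]^T}\sup_{\pi\in\Pi}\prod_t\pi\big(z_t(y_{1:t-1})\big)_{y_t}, \tag{14}$$
where the outer supremum is over contexts that are functions of the earlier outcomes.

**Chaining** [12, Theorem 9.8]. Let $\mathcal F$ be a class of forecasters without contexts. Let $\mathcal N(\delta)$ be its covering number in the metric
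$$\Big(\sum_{t\le T}\sup_{y_{1:t}}\big(\log f(y_t\mid y_{1:t-1})-\log f'(y_t\mid y_{1:t-1})\big)^2\Big)^{1/2}.$$
Then, for a universal constant $C$ and every $\varepsilon>0$,
$$\log\sum_y\sup_{f\in\mathcal F}f(y)\le\log\mathcal N(\varepsilon)+C\int_0^\varepsilon\sqrt{\log\mathcal N(\delta)}\,\mathrm d\delta. \tag{15}$$
We apply (15) to each choice of contexts in (14). For two assets, log-probabilities are 1-Lipschitz in the log-odds. The metric is then at most $\sqrt T$ times the uniform distance between log-odds.

**Constant rebalanced portfolios** [3, 22, 2]. We have
$$V_T^0(\Pi_1)=\frac{n-1}2\log\frac T{2\pi}+\log\frac{\Gamma(1/2)^n}{\Gamma(n/2)}+o(1), \tag{16}$$
$$V_T^0(\Pi_m)\le\frac{m(n-1)}2\log(T+1)+m\log2. \tag{17}$$

### C.2 Proof of Corollary 1

Use the first inequality in (6) with $N=\lceil T/q+T^{2/3}\rceil$. Use the second with the pair $(T,\lfloor qT-T^{2/3}\rfloor)$. In both cases $\kappa\to0$ by Chebyshev's inequality, and (16) gives the first claim.

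The upper bound for $\Pi_m$ follows from (7) and (17). For the lower bound, show each context $\lfloor T/m\rfloor$ times. The sum in (14) factorizes, so $V_T^0(\Pi_m)\ge mV^0_{\lfloor T/m\rfloor}(\Pi_1)$. Now apply (7) and (16). ∎

### C.3 Proof of Corollary 2

By (8), it suffices to establish the frictionless rates. These are standard, and we include the short arguments.

*Lipschitz rules.* The 1-Lipschitz functions from $[0,1]$ to $[-1,1]$ have uniform metric entropy $O(1/\delta)$. Thus $\log\mathcal N(\delta)=O(\sqrt T/\delta)$, and (15) with $\varepsilon=T^{1/6}$ gives $V_T^0=O(T^{1/3})$.

For the lower bound, let $m=\lfloor T^{1/3}\rfloor$ and show each context $j/m$, $j\in[m]$, for $m^2$ rounds. The values $f(j/m)\in\{0,1/m\}$ can be chosen independently. The sum in (14) is then at least $(1+\tau_m)^m$, where $\tau_m$ is the total variation distance between $m^2$ tosses of coins with log-odds $0$ and $1/m$. By the central limit theorem, $\tau_m$ is bounded away from zero.

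*Linear rules.* The loss $w\mapsto-\log\langle\pi_w(z),x\rangle$ is convex, and its gradient has norm at most $|x_1-x_2|/(x_1+x_2)\le1$. Online gradient descent [23] gives $V_T^0=O(\sqrt T)$.

For the lower bound, use orthonormal contexts. For every $y$, some $w$ with $T$ coordinates equal to $\pm1/\sqrt T$ gives each observed outcome probability $\frac12+\frac1{4\sqrt T}$. By (14), $V_T^0\ge T\log\big(1+\frac1{2\sqrt T}\big)\ge\sqrt T/3$. ∎

### C.4 Proof of Theorem 3

*Upper bound.* Take the price history as the context, so that interval policies become rules. Allowing the market to show arbitrary histories can only increase the regret. Clipping is 1-Lipschitz in the maximum norm, jointly in its argument and endpoints. By induction, on every history,
$$|\theta_t(l,u)-\theta_t(l',u')|\le\max\{|l-l'|,|u-u'|\}.$$
Cover the parameter set by $O(T)$ squares of side $T^{-1/2}$. The policies in one square have $\mathcal N(\delta)\le(1+1/\delta)^2$. By (15) with $\varepsilon=1$, each square contributes $O(1)$ to the sum in (14). Hence $V_T^0\le\log T+O(1)$, and (7) gives the same bound with costs.

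*Lower bound.* In a horse race, $\theta_{t+1}=u$ if $y_t=1$ and $\theta_{t+1}=l$ if $y_t=2$. The likelihood in (9) is therefore the law of a Markov chain. It moves from state $i$ to state 1 with probability $p_i$, where
$$p_1=\sigma(u-d(1,2)),\qquad p_2=\sigma(l+d(2,1)).$$
All its one-step probabilities are at least $\delta=\sigma(-B-\psi)$.

Let $M_i$ count the visits to state $i$ before time $T$, and let $M_{i1}$ count those followed by state 1. The variable $M_i$ stochastically dominates $\operatorname{Bin}(T-1,\delta)$. Also, $M_{i1}-p_iM_i$ is a sum of martingale differences with total variance at most $T/4$. By Chebyshev's inequality, for large $T$ and uniformly in $(l,u)$, the event
$$E_{l,u}=\Big\{M_i\ge\tfrac{\delta T}2\ \text{ and }\ \big|M_{i1}/M_i-p_i\big|\le\tfrac4{\delta\sqrt T}\ \text{ for }i=1,2\Big\}$$
has probability at least $1/2$ under the chain with parameters $(l,u)$.

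The pairs $(p_1,p_2)$ fill a set with nonempty interior. We can therefore choose $\Omega(T)$ policies whose events are disjoint. The sum in (9) is then $\Omega(T)$. ∎

## D Proof of Theorem 2

In each part we build a family of markets, each of which sharply favors one rule. No prior can put enough mass near all of these rules.

### D.1 Constant Rebalanced Portfolios

Put $c=1-q$. By Lemma 1, a price move $x$ followed by rebalancing multiplies the wealth of the CRP $b$ by
$$G(b,x)=\min_{\lambda\in[q,1]^n}\frac{\langle\lambda,b\circ x\rangle}{\langle\lambda,b\rangle}. \tag{18}$$
Let $\eta=cq^3/(4n^3)$ and
$$U=\{a\in\Delta:\ \min_ia_i\ge(1-\eta)\max_ia_i\}.$$
This set has positive volume in $\Delta$. Fix $a\in U$ and let $\varepsilon=\min_ia_i$, so that $\varepsilon\ge1/(2n)$. A *block* has one round for each ordered pair $i\ne j$, with prices
$$x^{ij}=\mathbf 1+\frac\varepsilon{qa_i}e_i-\frac\varepsilon{a_j}e_j .$$
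In such a round, the CRP $a$ restores its holdings by converting the surplus in asset $i$ into asset $j$. So $G(a,x^{ij})\ge1$.

For any $b\in\Delta$, let $v_i=\varepsilon b_i/a_i$. Then $(1-\eta)b_i\le v_i\le b_i$. Consider a pair with $w=v_i-v_j\ge0$. In (18), use $\lambda=\mathbf 1-ce_i$ for $x^{ij}$ and $\lambda=q\mathbf 1+ce_i$ for $x^{ji}$. With $A=1-cb_i$ and $A'=q+cb_i$, this gives
$$G(b,x^{ij})\,G(b,x^{ji})\le\Big(1+\frac wA\Big)\Big(1-\frac w{A'}\Big)=1-\frac{w(A-A'+w)}{AA'}.$$
Since $b_i-b_j\le w+\eta$,
$$A-A'+w=c(1-b_i-b_j)-c(b_i-b_j)+w\ \ge\ c(1-b_i-b_j)+qw-\eta .$$
Using $q^2\le AA'\le1$, we obtain
$$G(b,x^{ij})\,G(b,x^{ji})\le\exp\Big(-w\big[c(1-b_i-b_j)+qw\big]+\frac{w\eta}{q^2}\Big). \tag{19}$$

The bracket in (19) is always nonnegative. Now choose distinct $i,j$ that maximize and minimize $v$, and put $D=v_i-v_j$. Since $n\ge3$, there is a third index $k$, and $1-b_i-b_j\ge b_k\ge v_k\ge v_j$. For this pair the bracket is at least
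$$cq(v_j+D)=cq\,v_i\ge\frac{cq}{2n}.$$
Multiplying (19) over all unordered pairs bounds the growth of $b$ over a block by
$$\exp\Big(-D\Big[\frac{cq}{2n}-\frac{n^2\eta}{q^2}\Big]\Big)=\exp\Big(-\frac{cq}{4n}D\Big).$$
The ratios $b_k/a_k$ have mean 1 under $a$, so $D\ge\varepsilon\max_k|b_k/a_k-1|\ge\varepsilon\|b-a\|_1$. The growth over a block is thus at most $\exp(-\gamma\|b-a\|_1)$, where $\gamma=cq/(8n^2)$.

Play $J=\lfloor(T-1)/(n(n-1))\rfloor$ blocks and use $x_t=\mathbf 1$ in the remaining rounds. Then $W_T^a\ge1$ and $W_T^b\le\exp(-\gamma J\|b-a\|_1)$. Averaging over $a$ uniform in $U$, every prior $\nu$ satisfies
$$\mathbb E_a\int W_T^b\,\nu(\mathrm db)\le\sup_b\ \mathbb E_a\,e^{-\gamma J\|b-a\|_1}=O\big(J^{-(n-1)}\big).$$
Some $a$ therefore forces regret at least $(n-1)\log T-O(1)$. ∎

### D.2 Lipschitz Rules

Let $m$ be the largest integer with $m(2m+1)\le T$, and take $T$ large enough that $1/m\le\psi$. For $\xi\in\{\pm1\}^m$, let $f_\xi$ be the piecewise linear function with $f_\xi(0)=0$ and slope $\xi_j$ on $[\frac{j-1}m,\frac jm]$.

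The context starts at 0. For $j=1,\dots,m$, it makes $m$ round trips between $\frac{j-1}m$ and $\frac jm$ and then steps to $\frac jm$. Afterwards it stays at 1, and we set $z_{T+1}=1$. The prices are
$$x_t=\big(e^{f_\xi(z_{t+1})-f_\xi(z_t)},\,1\big).$$
The rule $f_\xi$ never trades, so its wealth is $(1+e^{f_\xi(1)})/2\ge1/2$.

Consider any rule $f$ during one round trip of phase $j$. Write
$$\theta=f\big(\tfrac{j-1}m\big),\qquad r=\frac{\xi_j}m,\qquad\delta_j=f\big(\tfrac jm\big)-\theta-r .$$
The rule first trades from log-odds $\theta+r$ to $\theta+r+\delta_j$. On its return, it trades from $\theta+\delta_j$ to $\theta$. Its proportions are then as before, so its wealth changes by the same factor as its holding $h_2$ of the second asset.

Buying the first asset preserves $h_1+qh_2$, and selling it preserves $qh_1+h_2$. At log-odds $v$, the derivative of $\log h_2$ in $v$ is therefore $-\sigma(v+\psi)$ when buying and $-\sigma(v-\psi)$ when selling. The logarithm of the round-trip factor equals
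$$\begin{cases}\displaystyle\int_\theta^{\theta+\delta_j}\big[\sigma(v-\psi)-\sigma(v+r+\psi)\big]\,\mathrm dv,&\delta_j\ge0,\\[2ex]\displaystyle\int_{\theta+\delta_j}^\theta\big[\sigma(v+r-\psi)-\sigma(v+\psi)\big]\,\mathrm dv,&\delta_j<0.\end{cases}$$
In each integrand, the second argument exceeds the first by at least $\psi$, and both lie in $[-2-2\psi,\,2+2\psi]$. The logarithm is thus at most $-\gamma|\delta_j|$, where now $\gamma=\psi\,\sigma'(2+2\psi)>0$.

Each of the $m$ one-way steps multiplies the wealth by at most $e^{1/m}$. Hence
$$W_T^f\le e\cdot\exp\Big(-\gamma m\sum_j|\delta_j|\Big).$$
For fixed $f$, the quantity $\delta_j$ depends only on $\xi_j$, and at least one of the two signs gives $m|\delta_j|\ge1$. Averaging over uniform $\xi$, every prior satisfies
$$\mathbb E_\xi\int W_T^f\,\nu(\mathrm df)\le e\Big(\frac{1+e^{-\gamma}}2\Big)^m .$$
Some $\xi$ therefore forces regret $\Omega(m)=\Omega(\sqrt T)$. ∎
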